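# Decentralized Optimization with Compressed and Event-Triggered Communication: The Exact Smoothed Cost in Bits and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a network must communicate to minimize a sum of smooth, strongly convex functions on $\mathbb R^d$ to accuracy $\epsilon$. Known guarantees multiply $d\log(1/\epsilon)$ bits per link by a factor that grows with the condition number or the dimension. We show that an arbitrarily small random linear perturbation of the problem removes this factor, even when the Hessians are discontinuous. We propose CT-SN, a deterministic second-order method that exchanges compressed vectors and transmits curvature only when a local trigger fires. In expectation, it sends $(1+o(1))\,d\log_2(1/\epsilon)$ bits over each link of a spanning tree. It takes $(2+o(1))\,D_T\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ rounds, where $D_T$ is the diameter of the tree. The condition number and the perturbation size enter the non-asymptotic bounds only through their logarithms. Lower bounds for arbitrary protocols show that both leading constants are exact on every tree, and within a factor of two on every connected graph. Without the perturbation, no protocol achieves both bounds.

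## 1. Introduction

Decentralized optimization is a basic tool in sensor networks, power systems and distributed learning, where messages are often the scarce resource. Second-order methods such as DQM [2] use curvature to save iterations. Compression shortens the messages, and event triggering [3] suppresses the uninformative ones. The method CC-DQM of Zhang, Yang and Xu [1] combines these ideas and lets the trigger schedule its Hessian updates. It converges linearly on smooth, strongly convex objectives, with no Lipschitz condition on the Hessians. Its savings are shown by experiment, which leaves open how far communication can be reduced under these assumptions.

The first measure of cost is the number of bits. A lower bound of order $d\log(1/\epsilon)$ per agent goes back to Tsitsiklis and Luo [4]; see also [5]. Quantized gradient descent uses $O(d\kappa\log\kappa\log(1/\epsilon))$ bits per agent at condition number $\kappa$ [5]. Acceleration lowers the power of $\kappa$, and cutting planes trade it for a second factor of $d$ [4, 6]. For Lipschitz Hessians, the quantized Newton method of [7] uses $O(d^2\log(d\kappa)\log(1/\epsilon))$ bits per agent from a good starting point. In each case the extra factor is paid for every digit of accuracy.

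The second measure is the number of rounds. Optimal first-order methods take order $\sqrt\kappa\log(1/\epsilon)$ passes over the network [8]. Superlinear rates are known for compressed Newton methods [9, 10], quasi-Newton methods [11] and lazy Hessian updates [12, 13]. These results need extra regularity, such as a Lipschitz Hessian or semismoothness, and use exact gradients.

We determine both costs in the sense of smoothed analysis [14]: the functions are chosen by an adversary and then tilted by a small random linear term. The contributions are the following.

- We develop CT-SN. With one parameter choice, its expected cost per link is at most $2d\log_2(1/\epsilon)$ bits plus a polynomial in the number of agents, $d$, $\log\kappa$, $\log(1/\sigma)$ and $\log\log(1/\epsilon)$, where $\sigma$ is the size of the tilt. Another choice gives the two asymptotic bounds in the abstract.
- We prove matching lower bounds for protocols with unlimited local computation. They cover exact ADMM subproblems, Hessian exchange, and all compressors and triggering rules. We also prove that the tilt cannot be dropped.

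Random tilts are a standard source of generic regularity [15], and [16] studies the smoothed iteration complexity of centralized methods. Our main tool, Lemma 5, is a quantitative differentiation theorem in the tradition of [17, 18]. It measures errors relative to the local curvature, which makes the dependence on $\kappa$ polylogarithmic. The round lower bound builds on pointer chasing [19], its use for low-dimensional optimization [20], and the density-restoring arguments of [21, 22].

## 2. Problem Setup

A group of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. The functions are smooth and strongly convex with condition number $\kappa$ (Assumption 1 below). Every agent must output a point within distance $\epsilon\in(0,1)$ of the minimizer $x^*$.

The communication graph $\mathcal G$ is undirected and connected, with diameter $D$. A *link* is an edge with a direction. We fix a breadth-first spanning tree $T$, whose diameter satisfies $D_T\le2D$.

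In each round of a *protocol*, each agent sends a binary string to each neighbor. The string may depend on the agent's function, the strings it has received, and shared random bits. Local computation is free. Given what the receiver knows, the possible strings must form a prefix-free set. Thus silence is free when it is expected and costs a bit when it carries information.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=x^{\mathsf T}Sx$. For positive definite matrices, $\operatorname{dist}(S,H)$ is the least $r$ with $e^{-r}H\preceq S\preceq e^rH$; this is a metric. The vector $Z$ is standard Gaussian in $\mathbb R^d$.

## 3. Algorithm Development

When the Hessian is discontinuous, its value at one point says little about the function nearby. We therefore average both Hessians and gradients. The resulting method is the compressed and triggered smoothed Newton method, CT-SN.

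Its one free parameter is an integer $Q\ge2$, the intended contraction per iteration. Set $\rho_t=Q^{-t}$ and
$$\beta=32\sqrt{\ln(nd\kappa Q)},\qquad\theta=\frac1{20\beta Q\sqrt n},\qquad K=2\kappa\beta Q\sqrt d,$$
$$N=\Big\lceil\log_Q\frac K\epsilon\Big\rceil,\qquad\Gamma=\frac{20d^2\kappa\beta N}{\theta},\qquad w=\lceil2\log_Q\Gamma\rceil.$$
Note that $\beta>37$ and $\theta<1/2000$.

**Communication compression.** The local gradients may be large even when their sum is small. We exploit this by modular quantization, as in [23, 24].

**Definition 1.** Let agent $i$ hold $v_i\in\mathbb R^d$, and let $0<\alpha\le R$. In $\mathrm{Sum}(v_i;R,\alpha)$, each agent rounds $v_i$ to the grid $\frac{2\alpha}{n\sqrt d}\mathbb Z^d$. The integer coordinates are added modulo $2\lfloor n\sqrt dR/\alpha\rfloor+1$. Every agent decodes the representative nearest to zero.

The addition takes one *sweep* of $T$: each agent sends each tree neighbor its own vector plus those received from its other tree neighbors. A sweep lasts $D_T$ rounds and uses each link of $T$ once.

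The rounding errors total at most $\alpha$. If $\|\sum_iv_i\|\le R$, the entries of the integer sum are at most $n\sqrt dR/\alpha$ in absolute value, so decoding is exact. All agents then hold the same vector, within $\alpha$ of $\sum_iv_i$. Including one flag bit, the cost per link is at most
$$d\log_2(3n\sqrt dR/\alpha)+2\quad\text{bits}.\tag{2}$$

**Local smoothing.** The *cubes of level* $j\geq 0$ are the sets $\rho_j(k+[0,1)^d)$ with $k\in\mathbb Z^d$. Let $H_{i,j}(x)$ be the average of $\nabla^2f_i$ over the level-$j$ cube containing $x$. The Hessian exists almost everywhere because the gradient is Lipschitz. At the common iterate $x_t$, agent $i$ computes
$$g_{i,t}=\mathbb E_Z\,\nabla f_i\big(x_t+\beta\rho_tH_{i,t-w}(x_t)^{-1/2}Z\big).\tag{3}$$

**Event-triggered mechanism.** Agent $i$ keeps an affine model $x\mapsto S_ix+c_{i,t}$ of its gradient, and all agents know $S=\sum_iS_i$. Agent $i$ raises a flag if
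$$\|g_{i,t}-S_ix_t-c_{i,t}\|_{S_i^{-1}}>\rho_t/\sqrt n.\tag{4}$$
After initialization, matrices are transmitted only when a flag is raised. This is done by the procedure $\mathrm{Refresh}(s)$:

1. Use Lemma 1 to find a common point $x_s$ with $\|x_s-x^*\|\le\rho_s/(10\kappa\sqrt n)$.
2. Agent $i$ rounds the entries of $H_{i,s-w}(x_s)$ to multiples of $\theta/d$, obtaining a symmetric matrix $S_i$. It sets $c_{i,s}=\nabla f_i(x_s)-S_ix_s$.
3. Compute $S=\sum_iS_i$ exactly in one sweep.

> **Algorithm 1: CT-SN**
>
> Run $\mathrm{Refresh}(w)$ from the point $0$ with error bound $1$.
>
> For $t=w,\dots,N-1$:
>
> 1. Each agent computes $g_{i,t}$ by (3) and tests (4).
> 2. In one sweep, compute $\hat v=\mathrm{Sum}(S^{-1/2}g_{i,t};\tfrac32\rho_t,\tfrac12\rho_{t+1})$ and the OR of the flags.
> 3. If no flag is raised, set $x_{t+1}=x_t-S^{-1/2}\hat v$ and $c_{i,t+1}=g_{i,t}-S_ix_t$.
> 4. Otherwise, run $\mathrm{Refresh}(t+1)$ from $x_t$ with error bound $K\rho_t$.
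>
> Output the last iterate.

The geometric threshold and the trigger-scheduled curvature come from CC-DQM [1]. There the trigger tests whether the iterate has moved, while here it tests whether the affine model has failed. CT-SN also replaces the ADMM consensus step with aggregation on a tree, so bipartite graphs are allowed.

## 4. Convergence Results

**Assumption 1.** Each $f_i$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and $\|x^*\|\le1$.

**Assumption 2 (Random tilt).** We have $f_i(x)=h_i(x)-\langle b_i,x\rangle$ with the $h_i$ fixed. The vector $b=\frac1n\sum_ib_i$ has a density bounded by $\sigma^{-d}$, where $0<\sigma\le1$.

Assumption 1 is the assumption of [1] on the objectives, rescaled using a known bound on $\|x^*\|$. Assumption 2 needs noise at only one agent, and the tilt moves the minimizer by at most $\|b\|$. Such terms arise from continuous response noise in generalized linear models and from objective perturbation for privacy [25]. The algorithm knows neither $\sigma$ nor the decomposition of $f_i$.

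**Theorem 1.** *Let Assumption 1 hold and put $L=\ln\big(nd\kappa Q\ln(3/\epsilon)\big)$. CT-SN always outputs a point within $\epsilon$ of $x^*$. If $\mathsf T$ iterations are triggered, each link of $T$ carries at most*
$$\big(1+\log_Q(36n\sqrt d)\big)\,d\log_2\frac1\epsilon+O\big((1+\mathsf T)d^2L^3\big)\tag{5}$$
*bits, and the number of rounds is at most*
$$D_T\Big[\log_Q\frac1\epsilon+O\big((1+\mathsf T)dL^2\big)\Big].\tag{6}$$

*(a) Under Assumption 2,*
$$\mathbb E\,\mathsf T=O\big(n^2d^2Q^2L^2\ln(2\kappa/\sigma)\big).\tag{7}$$
*With probability at least $1-\delta$, $\mathsf T$ obeys the same bound with $\sigma\delta$ in place of $\sigma$.*

*(b) If instead the Hessians are $\ell_2$-Lipschitz, then $\mathsf T=O(L+\ln(1+\ell_2))$, with no tilt.*

*All implied constants are absolute.*

The condition number is absent from the leading terms, and $\epsilon$ enters the other terms only through $\ln\ln(1/\epsilon)$. For $Q=\lceil36n\sqrt d\rceil$, the leading term of (5) is at most $2d\log_2(1/\epsilon)$. Part (b) then replaces the product $d^2\log(1/\epsilon)$ of [7] by $d^2+d\log(1/\epsilon)$, up to logarithms on the first term, and needs no warm start. Since $\mathsf T\le N$, CT-SN is never worse than the cutting-plane bound by more than logarithmic factors.

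**Corollary 1.** *Under Assumptions 1 and 2, fix $\mathcal G,d,\kappa,\sigma$ and let $u=\ln(1/\epsilon)\to\infty$. With $Q=\lceil\sqrt u/\ln^3u\rceil$, CT-SN uses in expectation at most*
$$(1+o(1))\,d\log_2\frac1\epsilon\ \text{ bits per link of }T\qquad\text{and}\qquad(2+o(1))\,D_T\frac u{\ln u}\ \text{ rounds},$$
*uniformly over the functions $h_i$.*

For the lower bounds, fix $\mathcal G$, $d$, $\kappa>1$ and $0<a\le d^{-1/2}$. A *tilted instance* consists of $1$-strongly convex functions $h_i$ with $\kappa$-Lipschitz gradients and $\nabla h_i(0)=0$, together with independent tilts $b_i$ uniform on $[0,a]^d$. Both assumptions then hold, with $\sigma=a/n$.

**Theorem 2.** *Let $u=\ln(1/\epsilon)\to\infty$. Consider protocols that succeed with probability $1-o(1)$ on every tilted instance.*

*(a) On every tilted instance, every nonempty proper subset of the agents receives at least $(1-o(1))\,d\log_2(1/\epsilon)$ bits from the other agents in expectation.*

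*(b) If the expected total number of bits is at most $u^{1+o(1)}$ on every tilted instance, then some tilted instance takes at least $(2-o(1))\,Du/\ln u$ rounds in expectation.*

*(c) Suppose instead that a protocol succeeds with probability $1-o(1)$ and uses $O(u)$ expected bits on every fixed problem satisfying Assumption 1. Then some such problem takes $\Omega(u)$ rounds in expectation.*

If $\mathcal G$ is a tree, parts (a) and (b) match Corollary 1, link by link and with the same constants. On a general graph, the totals are $n$ against $2(n-1)$ times $d\log_2(1/\epsilon)$, and $D$ against $D_T\le2D$. Part (b) needs some limit on bits, since otherwise the agents could exchange accurate descriptions of their functions. It also shows that the exponent of $Q$ in (7) cannot be lowered. Part (c) separates the smoothed problem from the worst-case one.

These results concern high accuracy and the minimizer of the tilted problem. We do not claim that the powers of $n$ and $d$ in (7) are optimal. Averages and centroids are computed exactly, as the communication model allows. We do not analyze local running time and report no experiments.

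## References

[1] Z. Zhang, S. Yang, W. Xu, "Decentralized ADMM with compressed and event-triggered communication," arXiv:2301.09981, 2023.

[2] A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro, "DQM: Decentralized quadratically approximated alternating direction method of multipliers," *IEEE Trans. Signal Process.*, 2016.

[3] Y. Liu, W. Xu, G. Wu, Z. Tian, Q. Ling, "Communication-censored ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2019.

[4] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[5] D. Alistarh, J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[7] F. Alimisis, P. Davies, D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," *ICML*, 2021.

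[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[9] R. Islamov, X. Qian, P. Richtárik, "Distributed second order methods with fast rates and compressed communication," *ICML*, 2021.

[10] H. Liu, J. Zhang, A. M.-C. So, Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," preprint, 2022.

[11] R. Jiang, Q. Jin, A. Mokhtari, "Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence," *COLT*, 2023.

[12] N. Doikov, E. M. Chayti, M. Jaggi, "Second-order optimization with lazy Hessians," *ICML*, 2023.

[13] A. Alphonse, P. Dvurechensky, C. Sirotenko, "Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates," arXiv:2602.08069, 2026.

[14] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

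[15] D. Drusvyatskiy, A. Ioffe, A. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 2016.

[16] D. Cortild, C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[17] J. Dorronsoro, "A characterization of potential spaces," *Proc. AMS*, 1985.

[18] T. Hytönen, A. Naor, "Heat flow and quantitative differentiation," *J. Eur. Math. Soc.*, 2019.

[19] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[20] S. Assadi, N. Karpov, Q. Zhang, "Distributed and streaming linear programming in low dimensions," *PODS*, 2019.

[21] M. Göös, T. Pitassi, T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[22] X. Mao, G. Yang, J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," *ITCS*, 2025.

[23] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh, "New bounds for distributed mean estimation and variance reduction," *ICLR*, 2021.

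[24] Y. Lu, C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[25] K. Chaudhuri, C. Monteleoni, A. Sarwate, "Differentially private empirical risk minimization," *JMLR*, 2011.

[26] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

---

# Supplementary Material

## A. Preparation for the Proof

Assumption 1 is in force throughout. We begin with the procedure used in a refresh, which is the classical center-of-gravity method with quantized gradients.

**Lemma 1.** *Given a common point $x$ with $\|x-x^*\|\le r$, the agents can find a common point within $r/2$ of $x^*$ in $O(dL)$ sweeps, each of $O(dL)$ bits per link.*

*Proof.* Let $F=\frac1n\sum_i\nabla f_i$ and $\alpha=r/(200\kappa)$. Maintain a convex body, initially the ball of radius $2r$ about $x$. Its centroid $y$ satisfies $\|F(y)\|\le3\kappa r$. One call of Sum therefore gives $\hat F$ within $\alpha$ of $F(y)$, at a cost of $O(dL)$ bits.

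If $\|\hat F\|\le r/4$, return $y$. Strong convexity gives $\|y-x^*\|\le\|F(y)\|\le r/2$.

Otherwise $\|F(y)\|\ge r/5$. For every $p$ within $\alpha$ of $x^*$, cocoercivity gives
$$\langle\hat F,y-p\rangle\ge\frac{\|F(y)\|^2}\kappa-\alpha\|F(y)\|-4r\alpha\ge\|F(y)\|\Big(\frac r{5\kappa}-21\alpha\Big)>0.$$
Intersect the body with $\{p:\langle\hat F,y-p\rangle\ge0\}$. A cut through the centroid leaves at most a fraction $1-1/e$ of the volume [26]. The ball of radius $\alpha$ about $x^*$ is never cut, so there are $O(d\ln(400\kappa))$ cuts. ∎

The rounding in a refresh has operator norm at most $\theta/2$. Hence
$$\operatorname{dist}\big(S_i,H_{i,s-w}(x_s)\big)\le\theta,\qquad\tfrac12I\preceq S_i\preceq2\kappa I,\qquad S\succeq\tfrac n2I\succeq I.\tag{8}$$
The Cauchy–Schwarz inequality also gives
$$\Big\|\sum_iv_i\Big\|_{S^{-1}}^2\le\sum_i\|v_i\|_{S_i^{-1}}^2.\tag{9}$$

A *phase* starts at iteration $s$ after $\mathrm{Refresh}(s)$ and runs through the next triggered iteration, if there is one. Within a phase, put $c_i^*=\nabla f_i(x^*)-S_ix^*$.

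**Lemma 2.** *(i) Every untriggered iteration is decoded correctly, and every iterate satisfies*
$$\Big\|Sx_t+\sum_ic_{i,t}\Big\|_{S^{-1}}\le\frac{\rho_t}2,\qquad\|x_t-x^*\|\le K\rho_t.\tag{10}$$

*(ii) Let a phase start at $s$. Suppose that at its iterations $t=s,\dots,t'$,*
$$\|x_t-x^*\|_S\le\rho_t\quad\Longrightarrow\quad\|g_{i,t}-S_ix_t-c_i^*\|_{S_i^{-1}}\le\frac{\rho_{t+1}}{2\sqrt n}\ \text{ for all }i.\tag{11}$$
*Then none of these iterations is triggered.*

*Proof.* (i) After a refresh, $Sx_s+\sum_ic_{i,s}=\sum_i\nabla f_i(x_s)$. Its $S^{-1}$-norm is at most $\sqrt{2/n}\,n\kappa\|x_s-x^*\|\le\rho_s/2$, so (10) holds.

Suppose (10) holds at $t$. If iteration $t$ is triggered, the next refresh receives a valid error bound. If it is not, then (4), (9) and (10) give $\|\sum_ig_{i,t}\|_{S^{-1}}\le\frac32\rho_t$, so decoding is correct. The identity
$$Sx_{t+1}+\sum_ic_{i,t+1}=S^{1/2}\Big(S^{-1/2}\sum_ig_{i,t}-\hat v\Big)$$
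gives the first inequality at $t+1$.

By (3), $\|g_{i,t}-\nabla f_i(x_t)\|\le\kappa\beta\sqrt d\rho_t$. Strong convexity yields
$$\|x_t-x^*\|\le\frac1n\Big\|\sum_i\nabla f_i(x_t)\Big\|\le\Big(\tfrac32\sqrt\kappa+\kappa\beta\sqrt d\Big)\rho_t.$$
Since $\|x_{t+1}-x_t\|\le\|\hat v\|\le2\rho_t$, we get $\|x_{t+1}-x^*\|\le2\kappa\beta\sqrt d\rho_t=K\rho_{t+1}$.

(ii) We prove by induction that
$$\|x_t-x^*\|_S\le\rho_t,\qquad\|c_{i,t}-c_i^*\|_{S_i^{-1}}\le\rho_t/(2\sqrt n).$$
At $t=s$, the left sides are at most $\sqrt{2n\kappa}\,\|x_s-x^*\|$ and $3\sqrt2\kappa\|x_s-x^*\|$, so both bounds hold.

If they hold at $t$, then (11) bounds the left side of (4) by $(\rho_{t+1}+\rho_t)/(2\sqrt n)$, and no flag is raised. The second bound at $t+1$ is the conclusion of (11). The first follows from (9), (10) and
$$S(x_{t+1}-x^*)=\Big(Sx_{t+1}+\sum_ic_{i,t+1}\Big)-\sum_i(c_{i,t+1}-c_i^*).\qquad∎$$

We now identify the scales at which (11) can fail. Fix an agent and drop its index. For $z,\zeta\in\mathbb R^d$ and $t\ge w$, write $H=H_{t-w}(z)$ and $r=\beta\rho_t$, and define
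$$R_t(z,\zeta)=\frac1r\big\|\nabla f(z+rH^{-1/2}\zeta)-\nabla f(z)-rH^{1/2}\zeta\big\|_{H^{-1}}.$$
Since $\|\nabla^2f-H\|\le\kappa$ and $H\succeq I$, we have $R_t(z,\zeta)\le\kappa\|\zeta\|$.

Put $j_0=0$. Let $j_{k+1}$ be the first $j>j_k$ with $\operatorname{dist}(H_j(z),H_{j_k}(z))>\theta$, or $\infty$ if there is none.

**Definition 2.** A scale $t\ge w$ is *bad at* $z$ if at least one of the following holds.

- (B1) The point $z$ is within $\rho_t$ of the boundary of its level-$(t-w)$ cube.
- (B2) $\mathbb E_ZR_t(z,Z)>\theta$.
- (B3) $t-w=j_k$ for some $k\ge1$.

None of these conditions changes when a linear function is added to $f$. Thus the tilt affects the bad scales at $x^*$ only by moving $x^*$.

**Lemma 3.** *The number $\mathsf T$ is at most the number of pairs $(i,t)$ with $w\le t<N$ such that $t$ is bad at $x^*$ for $f_i$.*

*Proof.* Phases are disjoint. By Lemma 2(ii), it suffices to prove (11) at iteration $t$ of a phase that started at $s$, when none of $s,\dots,t$ is bad for any agent.

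Assume $\|x_t-x^*\|_S\le\rho_t$. Fix $i$ and let $H=H_{i,t-w}(x^*)$. Since (B1) fails at $s$ and $t$, we have $H_{i,s-w}(x_s)=H_{i,s-w}(x^*)$ and $H_{i,t-w}(x_t)=H$. Since (B3) fails throughout, these two matrices are within distance $2\theta$. Hence $\operatorname{dist}(S_i,H)\le3\theta$ by (8).

Write $x_t=x^*+rH^{-1/2}\mu$, so that $\|\mu\|\le2/\beta$. Because $\mathbb EZ=0$,
$$\|g_{i,t}-\nabla f_i(x^*)-H(x_t-x^*)\|_{H^{-1}}\le r\,\mathbb ER_t(x^*,\mu+Z).$$

At the point $\mu+Z$, the density of $\mathcal N(\mu,I)$ relative to $\mathcal N(0,I)$ is $\exp(\langle\mu,Z\rangle+\|\mu\|^2/2)$. This is at most $3$ unless $\langle\mu,Z\rangle>1/2$, an event of probability at most $e^{-\beta^2/32}$. Applying Cauchy–Schwarz on that event,
$$\mathbb ER_t(x^*,\mu+Z)\le3\theta+\kappa\sqrt{d+1}\,e^{-\beta^2/64}\le4\theta.$$
Here we used the failure of (B2) and $e^{-\beta^2/64}=(nd\kappa Q)^{-16}$.

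Finally, $\|(H-S_i)(x_t-x^*)\|_{S_i^{-1}}\le(e^{3\theta}-1)\rho_t\le4\theta\rho_t$. Therefore
$$\|g_{i,t}-S_ix_t-c_i^*\|_{S_i^{-1}}\le(4e^{3\theta/2}\beta+4)\theta\rho_t\le10\beta\theta\rho_t=\frac{\rho_{t+1}}{2\sqrt n}.\qquad∎$$

To count bad scales we use a matrix form of Kakutani's Hellinger-product argument. Define
$$\chi(W)=\|W^{1/2}-I\|_F^2,\qquad\psi(x)=(\sqrt{1+x}-1)^2.$$
On $[0,\infty)$, the derivative $\psi'(x)=1-(1+x)^{-1/2}$ is increasing and concave, with $\psi'(0)=0$. So $\psi$ is increasing and convex, and $x\mapsto\psi(\sqrt x)$ is concave. Moreover,
$$\psi(\|W-I\|_F)\le\chi(W),\qquad\psi(\theta/2)\ge\theta^2/24.\tag{12}$$
The first inequality follows from $W-I=2(W^{1/2}-I)+(W^{1/2}-I)^2$.

**Lemma 4.** *Let $X_0,\dots,X_m$, with $m\le N$, be a symmetric matrix martingale for a filtration $(\mathcal A_k)$ under a probability $\mathbb P_0$, with $I\preceq X_k\preceq\kappa I$. Put*
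$$W_k=X_k^{-1/2}X_{k+1}X_k^{-1/2},\qquad\chi_k=\mathbb E_0[\chi(W_k)\mid\mathcal A_k].$$
*Let the events $E_k\in\mathcal A_{k+1}$ satisfy*
$$\mathbb P_0(E_k\mid\mathcal A_k)\le p_k:=24\chi_k/\theta^2+1/N.\tag{13}$$
*Then every probability $\nu\le e^\Lambda\mathbb P_0$ satisfies $\mathbb E_\nu\sum_k\mathbf 1_{E_k}=O\big(d\theta^{-2}(1+\Lambda+\ln\kappa)\big)$.*

*Proof.* Since $\mathbb E_0[W_k\mid\mathcal A_k]=I$, the AM–GM inequality gives
$$\mathbb E_0\big[(\det W_k)^{1/(2d)}\mid\mathcal A_k\big]\le\frac1d\mathbb E_0\big[\operatorname{tr}W_k^{1/2}\mid\mathcal A_k\big]=1-\frac{\chi_k}{2d}.$$
Thus $(\det X_k)^{1/(2d)}\exp\big(\sum_{j<k}\chi_j/(2d)\big)$ is a supermartingale. The determinant factor lies in $[1,\sqrt\kappa]$, so
$$\mathbb E_0\exp\Big(\sum_k\frac{\chi_k}{2d}\Big)\le\sqrt\kappa.$$
Also $\mathbb E_0[2^{\mathbf 1_{E_k}}\mid\mathcal A_k]\le e^{p_k}$, so
$$\mathbb E_0\exp\Big(\ln2\sum_k\mathbf 1_{E_k}-\sum_kp_k\Big)\le1.$$

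Jensen's inequality gives $\mathbb E_\nu Y\le\Lambda+\ln\mathbb E_0e^Y$ for every bounded $Y$. Applying this to both exponents yields
$$\mathbb E_\nu\sum_k\chi_k\le d(2\Lambda+\ln\kappa),\qquad\ln2\;\mathbb E_\nu\sum_k\mathbf 1_{E_k}\le\Lambda+1+\frac{24}{\theta^2}\mathbb E_\nu\sum_k\chi_k.\qquad∎$$

The next lemma is the core of the upper bound.

**Lemma 5.** *Let $f$ be $1$-strongly convex with a $\kappa$-Lipschitz gradient. Let $\mathbb P_0$ be uniform on $[-1,1)^d$, and let $z$ have a law $\nu\le e^\Lambda\mathbb P_0$. The expected number of scales $w\le t<N$ that are bad at $z$ is $O\big(wd\theta^{-2}(1+\Lambda+\ln\kappa)\big)$.*

*Proof.* Let $\mathcal F_j$ be generated by the level-$j$ cubes. Under $\mathbb P_0$, the sequence $H_j(z)$ is a martingale for $(\mathcal F_j)$.

*Condition (B3).* Take $X_k=H_{j_k\wedge N}$, $\mathcal A_k=\mathcal F_{j_k\wedge N}$ and $E_k=\{j_{k+1}\le N\}$. On $E_k$ we have $\|W_k-I\|_F\ge1-e^{-\theta}\ge\theta/2$. Markov's inequality and (12) give (13), so Lemma 4 applies.

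*Conditions (B1) and (B2).* Fix $t$. Let $E$ be the union of the level-$(t+w)$ cubes that contain a point satisfying (B1) or (B2) at scale $t$. Fix a level-$(t-w)$ cube $\mathcal C$ with average Hessian $H$. Put
$$W(y)=H^{-1/2}H_{t+w}(y)H^{-1/2},\qquad\Delta(y)=(W(y)-I)\mathbf 1_{\mathcal C}(y),$$
and let $\bar\chi$ be the average of $\chi(W(y))$ over $\mathcal C$. We claim that
$$\mathbb P_0(E\mid\mathcal C)\le24\bar\chi/\theta^2+1/N.\tag{14}$$

Let $V$ be uniform on $[0,\rho_t/\Gamma]^d$ and set $\bar F(x)=\mathbb E\nabla f(x+V)$. Then $\|\bar F-\nabla f\|\le\kappa\sqrt d\rho_t/\Gamma$. The map $\bar F$ is continuously differentiable, with $\nabla\bar F(x)=\mathbb E\nabla^2f(x+V)$.

The functions $\nabla^2f$ and $H_{t+w}$ have the same integral over each level-$(t+w)$ cube. Since $Q^w\ge\Gamma^2$, the cubes lying wholly inside the support of $x+V$ cover all but a fraction $2d/\Gamma$ of it. Hence
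$$\|\nabla\bar F(x)-\mathbb EH_{t+w}(x+V)\|\le2d\kappa/\Gamma.$$

Let $U$ be uniform on $[0,1]$ and put $Y=V+UrH^{-1/2}Z$, with $U,V,Z$ independent. Integrate $\nabla\bar F$ along the segment from $z$ to $z+rH^{-1/2}Z$. For $z\in\mathcal C$, the two preceding estimates give
$$\mathbb ER_t(z,Z)\le\mathbb E\|(W(z+Y)-I)Z\|+\frac{4d^2\kappa}\Gamma,\tag{15}$$
and the last term is at most $\theta/5$.

Call $z\in\mathcal C$ *interior* if its distance from $\partial\mathcal C$ exceeds $\Gamma\rho_t$. The side of $\mathcal C$ is at least $\Gamma^2\rho_t$, so the remaining points form a fraction at most $2d/\Gamma\le1/N$ of $\mathcal C$. For interior $z$, replacing $W-I$ by $\Delta$ in (15) costs at most
$$\frac{\kappa\,\mathbb E(\|Z\|\,\|Y\|)}{\Gamma\rho_t}\le\frac{2\kappa\beta d}\Gamma\le\frac\theta{10}.$$

Within one level-$(t+w)$ cube, $R_t(\cdot,\zeta)$ varies by at most $2\kappa\sqrt d\rho_{t+w}/r\le\theta/10$. If such a cube contains an interior point, it contains no point satisfying (B1). Every interior $z\in E$ therefore satisfies
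$$\mathbb E\|\Delta(z+Y)Z\|>\theta/2.\tag{16}$$

The law of $(Y,Z)$ is the same for all $z\in\mathcal C$. Use, in turn, the convexity of $\psi$, the translation $y=z+Y$, and the concavity of $\psi(\sqrt{\cdot})$:
$$\begin{aligned}\int_{\mathcal C}\psi\big(\mathbb E\|\Delta(z+Y)Z\|\big)\,dz&\le\mathbb E\int_{\mathbb R^d}\psi\big(\|\Delta(z+Y)Z\|\big)\,dz\\&=\int_{\mathcal C}\mathbb E\,\psi\big(\|\Delta(y)Z\|\big)\,dy\\&\le\int_{\mathcal C}\psi\big(\|\Delta(y)\|_F\big)\,dy\le|\mathcal C|\,\bar\chi.\end{aligned}$$
Markov's inequality, (12) and (16) now prove (14).

Split the scales into residue classes modulo $2w$. Within a class, consecutive windows $[t-w,t+w]$ share an endpoint, and $E\in\mathcal F_{t+w}$. So (14) is condition (13) for the martingale sampled at these endpoints. Apply Lemma 4 to each of the $2w$ classes and add the bound for (B3). ∎

## B. Proof of Theorem 1 and Corollary 1

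*Proof of Theorem 1.* Correctness follows from (10) and $K\rho_N\le\epsilon$.

Both $w$ and $\ln(Q^w)$ are $O(L)$. A refresh therefore makes $O(L)$ calls to Lemma 1, followed by one sweep of $O(d^2L)$ bits. It costs $O(dL^2)$ sweeps and $O(d^2L^3)$ bits per link. There are $1+\mathsf T$ refreshes.

The number of other sweeps is at most $N=\log_Q(1/\epsilon)+O(L)$. By (2) with $R/\alpha=3Q$, each costs at most $d\log_2(36n\sqrt dQ)$ bits per link. This proves (5) and (6).

(a) The map $\frac1n\sum_i\nabla h_i$ is $\kappa$-Lipschitz and sends $x^*$ to $b$. Hence $x^*$ has density at most $(\kappa/\sigma)^d$. Lemma 5 applies to each fixed $h_i$, with $z=x^*$ and $\Lambda=d\ln(2\kappa/\sigma)$. Since $\theta^{-2}=O(nQ^2L)$, Lemma 3 gives (7).

Conditioning on an event of probability at least $\delta$ multiplies the density bound by at most $1/\delta$. So if $\mathbb P(\mathsf T>k)\ge\delta$, then $k<\mathbb E[\mathsf T\mid\mathsf T>k]$, and this expectation obeys (7) with $\sigma\delta$ in place of $\sigma$.

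(b) Let $t_0\ge w$ be the least integer with $\ell_2\beta^2d\rho_{t_0-w}\le\theta/4$. Then $t_0=O(L+\ln(1+\ell_2))$. In a phase starting at $s\ge t_0$, we have $\|S_i-\nabla^2f_i(x^*)\|\le\theta$. If $\|x_t-x^*\|_S\le\rho_t$, Taylor's formula gives
$$\|g_{i,t}-S_ix_t-c_i^*\|\le\theta\rho_t+\tfrac12\ell_2(1+\beta^2d)\rho_t^2\le2\theta\rho_t.$$
By (8), this implies (11), so the phase is never triggered. Hence $\mathsf T\le t_0$. ∎

*Proof of Corollary 1.* For the stated $Q$, we have $\ln Q=(\frac12+o(1))\ln u$ and $L=O(\ln u)$. By (7), $\mathbb E\,\mathsf T=O(u/\ln^4u)$. The additive terms in (5) and (6) thus have expectations $O(u/\ln u)$ and $O(u/\ln^2u)$. Finally, $\log_Q(36n\sqrt d)\to0$ and $\log_Q(1/\epsilon)=(2+o(1))u/\ln u$. ∎

## C. Proof of Theorem 2

Number the agents so that agents 1 and 2 are at distance $D$.

A *pointer problem* is a public rooted tree with all leaves at depth $J$. Each inner node is either *forced*, with one child, or *labeled*, with $A$ children and a label selecting one of them. The labels are independent and uniform. Agent 1 knows those at even depth, agent 2 knows those at odd depth, and all other input is public. Following the labels from the root gives *the path*.

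**Lemma 6.** *Let $A\ge e^4$. Suppose agent 1 identifies the last node of the path with probability $1-\delta$, by a protocol with $\mathsf B$ total bits and $\mathsf R$ rounds in expectation. Let $\mathsf F$ be the expected number of forced nodes on the path. Then*
$$\mathsf R/D+2\ge(1-\delta-A^{-1/2})J-2\mathsf F-2CA^{-1/2},\tag{17}$$
*where $C=O(\mathsf B+n\mathsf R+n^2+J\ln A)$ with an absolute constant.*

*Proof.* The inequality is linear in $\mathsf B,\mathsf R,\delta$, so we may fix the shared random bits.

Alice plays agent 1 and Bob plays agent 2. They simulate each block of $D$ rounds by one simultaneous exchange. At the start of a block, both know all strings sent so far. The strings that agent 1 sends in the block do not depend on those that agent 2 sends in it, and conversely. Each player computes and transmits their agent's strings, and both can then reconstruct the whole block.

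After agent 1 stops, Alice announces its answer in a final exchange. The expected number of exchanges is at most $\mathsf R/D+2$. With self-delimiting encodings, the expected total length is at most some $C$ of the stated order.

We now extend the transcript. Initially every label is *free*. After each exchange, each player is questioned separately. While some free label of that player takes some value with conditional probability $p>A^{-1/2}$, the player announces whether it has that value. The first such label and value in a fixed order are used. If the answer is yes, the label becomes *fixed*. The questioning terminates, since each answer fixes a label or removes a possible input.

Given the extended transcript, the two inputs are independent and uniform on sets $\mathcal X_1,\mathcal X_2$. The potential
$$(\text{number of free labels})\ln A-\ln|\mathcal X_1|-\ln|\mathcal X_2|$$
is nonnegative and starts at zero. A message raises it in expectation by its conditional entropy, which is at most its expected length. A question fixes a label with probability $p$ and changes the potential in expectation by
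$$p\ln\frac1{pA}+(1-p)\ln\frac1{1-p}\le-p\Big(\frac{\ln A}2-1\Big)\le-p.$$
Hence the expected number of fixed labels is at most $C$.

Call a node *early* if its label is fixed after some exchange, and at the start of that exchange it had a free ancestor owned by the other player. The nodes that Alice fixes after an exchange are determined by her input and the earlier transcript. Given these, any free label of Bob takes a specified value with probability at most $A^{-1/2}$. The same holds with the roles exchanged. So the expected number of early nodes on the path is at most $CA^{-1/2}$.

If the announced leaf still has a free ancestor at the end, it is correct with conditional probability at most $A^{-1/2}$. Thus, with probability at least $1-\delta-A^{-1/2}$, all labels on the path are fixed.

On this event, let $k$ be the number of forced or early nodes on the path, and delete them. If two remaining inner nodes have different owners, the upper one was fixed in a strictly earlier exchange. Two consecutive remaining nodes with the same owner have a deleted node between them. So there is an alternating sequence of at least $J-2k$ nodes, and there were at least that many exchanges. Taking expectations gives (17). ∎

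*Proof of Theorem 2(a).* Let $\mathcal U$ be the subset. Condition on the shared random bits and on all tilts except that of one agent outside $\mathcal U$. Then $x^*$ has density at most $(\kappa n/a)^d$.

Fix an agent in $\mathcal U$. By the prefix-free convention, its output is determined by the concatenation of the strings entering $\mathcal U$ before it stops. There are fewer than $2^{k+1}$ concatenations of length at most $k$. So the probability of succeeding with at most $k$ incoming bits is at most $2^{k+1}(2\kappa n\epsilon/a)^d$. For $k=d\log_2(1/\epsilon)-\sqrt u$ this is $o(1)$. With probability $1-o(1)$, more than $k$ bits therefore enter $\mathcal U$. ∎

For parts (b) and (c), put $m=(\kappa+1)/2$ and $\eta=(\kappa-1)/2$, and use
$$h_i(x)=\frac m2\|x\|^2+\int_0^{x^{(1)}}\phi_i(\xi)\,d\xi.$$
Here $x^{(1)}$ is the first coordinate, $\phi_1,\phi_2$ are $\eta$-Lipschitz, and the other $\phi_i$ vanish. The first coordinate of $x^*$ solves
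$$nm\xi+\phi_1(\xi)+\phi_2(\xi)=y,\qquad y=\sum_ib_i^{(1)}.\tag{18}$$
Labels are uniform on the $A$ values $\gamma(2s-A-1)/A$, $1\le s\le A$. They have mean zero, size at most $\gamma$, and spacing $2\gamma/A$. For an interval $I$, let $\tau_I(\xi)$ be the distance from $\xi$ to the complement of $I$.

It suffices to bound the expected number of rounds $\mathsf R$ for random labels. We may assume $\mathsf R\le u$.

*Proof of Theorem 2(b).* Let $\bar{\mathsf B}=u^{1+o(1)}$, with $\bar{\mathsf B}\ge u$, bound the expected number of bits. Set
$$A=\big\lceil(\bar{\mathsf B}/u)^2\ln^4u\big\rceil,\qquad\gamma=\frac1{A\sqrt u},\qquad B=2\Big\lceil\frac{n\kappa^2A^2}\gamma\Big\rceil,\qquad J=\Big\lfloor\log_B\frac1{3\epsilon}\Big\rfloor.$$
Then $A\to\infty$, $A=u^{o(1)}$ and $J=(2+o(1))u/\ln u$. For large $u$, we have $\gamma\le\eta/2$ and $J\le u$.

*The functions.* The nodes of depth $j$ are the half-open $B$-adic subintervals of $[0,1)$ of length $B^{-j}$. Each node $I$ of depth less than $J$ has an independent label $\alpha_I$. It belongs to agent 1 at even depth and to agent 2 at odd depth.

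Build $\phi_1,\phi_2$ from zero in order of depth. When $I$ is reached, the owner's current function is affine on $I$, because $B$ is even. Call $I$ *active* if that slope is at most $\eta/2$ in absolute value. In that case, add $\alpha_I\tau_I$ to the owner's function. Each $\phi_i$ is $\eta$-Lipschitz, vanishes at $0$, and depends only on the labels of agent $i$. The functions are independent of the tilts.

Let $\Phi_j$ be the left side of (18) with only the terms of depth less than $j$. Its slopes lie in $[n,n\kappa]$, and it agrees with $\Phi_J$ at the endpoints of the depth-$j$ nodes. Hence $\xi_j=\Phi_j^{-1}(y)$ and the solution $\xi_J$ lie in the same depth-$j$ node $I_j$. Call $I_j$ *regular* if it is active and $\tau_{I_j}(\xi_j)\ge|I_j|/A$. The node $I_j$ and its regularity are determined by $y$ and the labels of $I_0,\dots,I_{j-1}$.

*Few nodes are irregular.* At a fixed $\xi$, the right derivatives of the partial sums of $\phi_i$ form a martingale with increments at most $\gamma$. By the maximal inequality, some node containing $\xi$ is inactive with probability at most $8J\gamma^2/\eta^2=O(A^{-2})$.

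Given the labels, each $\xi_j$ has density at most $n\kappa/a$. By Fubini's theorem, some $I_j$ is inactive with probability $O(A^{-2})$. The same density bound shows that $\tau_{I_j}(\xi_j)<|I_j|/A$ has probability $O(1/A)$. So the expected number of irregular $I_j$ is $O(J/A)$.

*Labels at regular nodes select separated children.* Let $I=I_j$ be regular, and let $\xi(\alpha)$ solve $\Phi_j(\xi)+\alpha\tau_I(\xi)=y$. The value $y$ is at distance at least $n|I|/A$ from the values of $\Phi_j$ at both ends of $I$. Slopes are at most $n\kappa$, so $\tau_I(\xi(\alpha))\ge|I|/(\kappa A)$. For distinct labels $\alpha,\alpha'$, it follows that
$$|\xi(\alpha)-\xi(\alpha')|\ge\frac{|\alpha-\alpha'|\,\tau_I(\xi(\alpha))}{n\kappa}\ge\frac{2\gamma|I|}{n\kappa^2A^2}\ge\frac{4|I|}B.$$
Distinct labels therefore select distinct, non-adjacent children.

*Reduction.* Make the tilts public, and define the *reachable* nodes from the root downward. Inductively, each reachable node is reached by a unique sequence of ancestor labels consistent with those already revealed. Use that sequence to decide whether the node is regular.

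If it is regular, keep its label private and declare its $A$ possible children reachable. If it is not, reveal its label and declare only the selected child reachable. Finally, reveal the labels of all unreachable nodes.

The private labels were never inspected, so they remain independent and uniform. We obtain a pointer problem whose path is $I_0,\dots,I_J$ and whose forced nodes are the irregular ones. Distinct reachable leaves are at distance at least $B^{-J}\ge3\epsilon$, so an $\epsilon$-accurate output identifies $I_J$.

Average (17) over the public information. We have $\delta=o(1)$, $\mathsf F=o(J)$ and
$$CA^{-1/2}=O(\bar{\mathsf B}A^{-1/2})=O(u/\ln^2u)=o(J).$$
Hence $\mathsf R\ge(1-o(1))DJ=(2-o(1))Du/\ln u$. ∎

*Proof of Theorem 2(c).* Take all tilts equal to zero, let $\gamma=\min\{\eta,1/2\}$, and let $A$ be a large constant. The root is $[-1,1]$, and ownership alternates with depth as before.

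A node $I=[p-r,p+r]$ contributes $\alpha_I\min\{\tau_I,r/2\}$ to its owner's function. It has one child for each possible label $\alpha$, with center $p-\alpha r/(2nm)$ and radius $\gamma r/(4nmA)$. The children are disjoint and lie in $[p-r/2,p+r/2]$, where the contribution of $I$ is constant. The sloped parts of different nodes are thus disjoint, so $\phi_1,\phi_2$ are $\eta$-Lipschitz.

Stop at the last depth $J$ whose radius is at least $2\epsilon$. By induction, on a path node with center $p$, the term $nm\xi$ and the contributions of its ancestors add up to $nm(\xi-p)$. So the solution of (18) is the center of the last node of the path. An $\epsilon$-accurate output identifies that node.

Here $\mathsf F=0$ and $J=u/\ln(4nmA/\gamma)-O(1)$. Also $C=O(u)$, with a constant independent of $A$. For a sufficiently large constant $A$ and all large $u$, we get $2CA^{-1/2}\le J/4$. Then (17) gives $\mathsf R=\Omega(u)$. ∎
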